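\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Universal control regions for minimal time impulse control of the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $t^*(M,\tau)$ be the earliest time at which one impulse of $L^2$-norm at most $M$,
applied on an open set $\omega$ at time $\tau$, brings a solution of the Dirichlet heat
equation into a ball centered at the origin. Duan, Wang and Zhang proved that $t^*$ is
continuous and monotone in $M$. We construct, in a Euclidean ball of dimension at least two,
a single region $\omega$ for which the converse holds up to approximation: as the initial
state and the target radius vary, $t^*$ approximates every continuous function
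$f(M,\tau)\geq\tau$ that is nonincreasing in $M$. In a general bounded $C^2$ domain, a region
with the corresponding property in the variable $\tau$ alone exists if and only if the
reciprocals of the distinct Dirichlet eigenvalues have a divergent sum. Such a region can have
arbitrarily small measure, but it must be dense. Finally, every bounded $C^2$ domain contains a
region for which, with suitable data, there are arbitrarily many optimal impulse times.
\end{abstract}

\medskip

\noindent\textbf{2020 Mathematics Subject Classifications.} 49N25, 49J20, 93C20, 41A30

\medskip

\noindent\textbf{Keywords.} minimal time control, impulse control, universality, M\"untz condition

\section{Introduction}

Minimal time problems for parabolic equations have a well developed theory when the control
acts during a whole time interval (see, for instance, \cite{Fattorini} and \cite{WWXZ}).
An impulse control acts at isolated instants only (see, for instance, \cite{PWX} and
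\cite{TWZ}), so the minimal time also depends on when it is applied. This dependence was
studied by Duan, Wang and Zhang \cite{DWZ}. We investigate how much can be added to their
description of it.

In what follows, $\Omega\subseteq\mathbb R^d$ $(d\geq1)$ is a bounded domain of class $C^2$;
a \emph{control region} is a nonempty open set $\omega\subseteq\Omega$, with characteristic
function $\chi_\omega$ and measure $|\omega|$; $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are
the norm and the inner product of $L^2(\Omega)$; $\{e^{t\Delta}\}_{t\geq0}$ is the Dirichlet
heat semigroup; and $\lambda_1<\lambda_2<\cdots$ are the \emph{distinct} Dirichlet eigenvalues
of $-\Delta$.

For $y_0,u\in L^2(\Omega)$ and $\tau\geq0$, let $y^\tau(\cdot;y_0,u)$ solve
\begin{equation*}
\left\{
\begin{array}{lll}
\partial_t y-\Delta y=0&\mbox{in}&\Omega\times\big((0,+\infty)\setminus\{\tau\}\big),\\
y=0&\mbox{on}&\partial\Omega\times(0,+\infty),\\
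y(0^-)=y_0,\;\;y(\tau)=y(\tau^-)+\chi_\omega u&\mbox{in}&\Omega.
\end{array}\right.
\end{equation*}
Thus $y^\tau(T;y_0,u)=e^{(T-\tau)\Delta}(e^{\tau\Delta}y_0+\chi_\omega u)$ for $T\geq\tau$.
Given $M>0$ and $r>0$, the problem of \cite{DWZ} is
\begin{equation*}
(TP)_M^\tau:\;\;\;\;t^*(M,\tau;y_0,r)\triangleq
\inf\big\{T\geq\tau:\|y^\tau(T;y_0,u)\|\leq r\mbox{ for some }\|u\|\leq M\big\}.
\end{equation*}
We call $t^*(\cdot,\cdot;y_0,r)$ a \emph{minimal time function}, and we omit $y_0$ and $r$ when
they are fixed. On the set where $t^*(M,\tau)>\tau$, it is proved in \cite{DWZ} that the
optimal control is unique, that $t^*$ is continuous, and that $t^*$ is strictly decreasing in
$M$. Nothing beyond continuity is asserted about the variable $\tau$.

One might expect more. For example, if $\omega=\Omega$, an impulse $u$ at time $\tau$ can be
replaced by $e^{h\Delta}u$ at time $\tau+h$, so that
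$t^*(M,\tau+h)\leq\max\{t^*(M,\tau),\tau+h\}$. This leads to three questions.
\begin{description}
\item[$(i)$] Do minimal time functions obey any further restriction of shape, such as
monotonicity or unimodality in $\tau$, or convexity in $M$?
\item[$(ii)$] How does the answer depend on $\Omega$ and $\omega$?
\item[$(iii)$] Does uniqueness persist when the impulse time is optimized as well?
\end{description}

Our first theorem concerns question $(i)$.

\begin{Theorem}\label{thm-ball}
Let $d\geq2$, let $\Omega$ be a ball, and let $\eta>0$. There is a control region $\omega$
with $|\omega|<\eta$ for which the following conditions on a function
$f:(0,+\infty)\times[0,+\infty)\to\mathbb R$ are equivalent:
\begin{description}
\item[$(a)$] $f$ is the locally uniform limit of a sequence $t^*(\cdot,\cdot;y_{0,n},r_n)$,
with $y_{0,n}\in L^2(\Omega)$ and $r_n>0$;
\item[$(b)$] $f$ is continuous, $f(M,\tau)\geq\tau$, and $f$ is nonincreasing in $M$.
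\end{description}
\end{Theorem}

We say that a control region is \emph{universal} if, for each $M>0$, every continuous function
$f:[0,+\infty)\to\mathbb R$ with $f(\tau)\geq\tau$ is the locally uniform limit of a sequence
$t^*(M,\cdot;y_{0,n},r_n)$. The next two theorems concern question $(ii)$.

\begin{Theorem}\label{thm-muntz}
The domain $\Omega$ contains a universal control region if and only if
\begin{equation}\label{muntz}
\sum_{k\geq1}\frac1{\lambda_k}=+\infty.
\end{equation}
More precisely:
\begin{description}
\item[$(a)$] If \eqref{muntz} holds, there are universal control regions of arbitrarily small
measure.
\item[$(b)$] If \eqref{muntz} fails, then for each $h>0$ there is $H=H(\Omega,h)>0$ so that,
for all $\omega$, $y_0$, $r$, $M$ and all $\tau_0\geq0$,
\begin{equation}\label{maxprinciple}
t^*(M,\tau)-\tau\leq\max_{\sigma\in[\tau_0,\tau_0+h]}\big(t^*(M,\sigma)-\sigma\big)
\;\;\mbox{whenever}\;\;\tau\geq\tau_0+H.
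\end{equation}
\end{description}
\end{Theorem}

\begin{Theorem}\label{thm-dense}
Suppose that the control region $\omega$ is not dense in $\Omega$. Then there are $s_0>0$ and
$H>0$, depending only on $\Omega$ and $\omega$, with the following property. For all $y_0$, $r$
and $M$ such that $t^*(M,0)\leq s_0$ and $t^*(M,1)\leq1+s_0$, one has
$t^*(M,\tau)\leq\tau+1$ for all $\tau\geq H$. In particular, $\omega$ is not universal.
\end{Theorem}

The answer to question $(iii)$ is negative, whether or not \eqref{muntz} holds.

\begin{Theorem}\label{thm-instants}
For every $\Omega$ and every $\eta>0$ there is a control region $\omega$ with $|\omega|<\eta$
that has the following property. Let $M>0$, $T>0$, and let $I_1,\dots,I_m\subseteq(0,T)$ be
disjoint compact intervals of positive length. Then there are $y_0$ and $r$ so that
\begin{equation*}
\min_{\tau\geq0}t^*(M,\tau;y_0,r)=T,
\end{equation*}
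and the set of minimizers meets each $I_i$ and is contained in $I_1\cup\dots\cup I_m$.
\end{Theorem}

\begin{Remark}
Condition \eqref{muntz} fails when $d=1$. When $d\geq2$, it holds for balls (see the proof of
Lemma~\ref{lem-ball}). By Weyl's law it also holds when $d\geq2$ and the multiplicities of the
eigenvalues are bounded, hence for generic smooth domains \cite{Uhlenbeck}.
\end{Remark}

\begin{Remark}
The regions we construct are countable unions of cubes. Suppose that only one function is to be
approximated, on one compact set and with one accuracy, in Theorem~\ref{thm-ball} or
Theorem~\ref{thm-muntz}$(a)$. Then a finite union of cubes suffices, because
Lemma~\ref{lem-stage} is needed only once. The same is true in Theorem~\ref{thm-instants} if
$M$, $T$ and the intervals are given in advance.
\end{Remark}

Theorem~\ref{thm-ball} shows that \cite{DWZ} is complete in a precise sense. Any property that
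is shared by all minimal time functions, and is preserved under locally uniform limits, follows
from continuity, monotonicity in $M$ and the trivial bound $t^*\geq\tau$.

Later work on this problem has treated semilinear equations \cite{Wang} and several impulses at
prescribed times \cite{XY}. The closest examples known to us are the following. Xin and Yan
\cite{XY} showed that, with several impulses, the minimal time may be constant on an interval
of values of $M$. For controls distributed in time, Qin and Wang \cite{QW} showed that the
minimal norm need not be monotone in the final time when the target is not centered at the
origin. We know of no earlier result that determines the closure of a family of minimal time
functions for this problem, or that produces several optimal impulse times.

The main idea is as follows. If the target radius is $e^{-k^2}$, then, to leading order,
frequencies above $k/\sqrt s$ die out by themselves within a time $s$ after the impulse, while
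lower frequencies have to be cancelled. Let the density of $\omega$ oscillate near a point $p$
at frequency $k/\sqrt{s_1}$. The cost of cancelling the state near $p$ is then governed by the
harmonic mean of the density if $s<s_1$, and by its arithmetic mean if $s>s_1$. The two means
can have any ratio. By combining such pieces, we make the squared minimal norm of a state $z$
close to $\sum_{i:\,s_i>s}w_iz(p_i)^2$, with prescribed $s_i$, $w_i$ and $p_i$. M\"untz's
theorem then allows us to prescribe the functions $\tau\mapsto(e^{\tau\Delta}y_0)(p_i)$.

Several ingredients are borrowed. Relaxing $\chi_\omega$ to a density is standard in optimal
design (see, for instance, \cite{PTZ}), and finely distributed control sets appear in
\cite{NTTV}. The contrast between the two means is familiar from the homogenization of
laminates \cite{JKO}. Duality for a single impulse is used in \cite{PWX}, and the role of the
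series \eqref{muntz} in parabolic control is classical (see \cite{FR}).
Theorem~\ref{thm-muntz}$(b)$ rests on an inequality of Borwein and Erd\'elyi \cite{BE}.

Our results let $y_0$ and $r$ vary, so they do not limit the smoothness of one fixed minimal
time function. We do not know whether Theorem~\ref{thm-ball} extends to all domains satisfying
\eqref{muntz}, nor whether \eqref{muntz} can fail when $d\geq2$.

Section~\ref{s2} contains the construction of the control regions, which is valid in every
domain, and the proof of Theorem~\ref{thm-ball}. Theorems~\ref{thm-muntz}, \ref{thm-dense} and
\ref{thm-instants} are proved in Sections~\ref{s3}, \ref{s4} and \ref{s5}, respectively.

\section{Proof of Theorem~\ref{thm-ball}}\label{s2}

Until Lemma~\ref{lem-ball}, the domain $\Omega$ is arbitrary. Let $E_\lambda$ be the orthogonal
projection onto the span of the eigenfunctions with eigenvalue at most $\lambda$. Set
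\begin{equation*}
Z_n\triangleq\{z\in L^2(\Omega):E_nz=z,\;\|z\|\leq n\},\qquad V\triangleq\bigcup_{n\geq1}Z_n.
\end{equation*}
Each $Z_n$ is compact in $C(\overline\Omega)$ and is mapped into itself by $e^{t\Delta}$.

For $0\leq\theta\in L^\infty(\Omega)$, $r>0$, $M\geq0$, $s\geq0$ and $z\in L^2(\Omega)$, define
\begin{align*}
D_\theta(M,s,z)&\triangleq\min_{\|u\|\leq M}\|e^{s\Delta}(z+\sqrt\theta\,u)\|,\\
S_{\theta,r}(M,z)&\triangleq\inf\{s\geq0:D_\theta(M,s,z)\leq r\},\\
N_{\theta,r}(s,z)&\triangleq\inf\{M\geq0:D_\theta(M,s,z)\leq r\}\in[0,+\infty].
\end{align*}
When $\theta=\chi_\omega$, we use the subscript $\omega$. Then
\begin{equation}\label{tS}
t^*(M,\tau;y_0,r)=\tau+S_{\omega,r}(M,e^{\tau\Delta}y_0).
\end{equation}
The decay of the semigroup gives
\begin{equation}\label{decay}
D_\theta(M,s+h,z)\leq e^{-\lambda_1h}D_\theta(M,s,z)\;\;\mbox{for}\;\;h\geq0,
\end{equation}
so $S_{\theta,r}$ is finite. Each of the two infima is attained when it is finite, by weak
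compactness (as in \cite[Lemma~2.1]{DWZ}). Hence
\begin{equation}\label{equiv}
S_{\theta,r}(M,z)\leq s\iff D_\theta(M,s,z)\leq r\iff N_{\theta,r}(s,z)\leq M.
\end{equation}
The dual formula for the distance from the origin to a convex set reads
\begin{equation}\label{dual}
D_\theta(M,s,z)=\sup_{\|\psi\|\leq1}
\big\{\langle z,e^{s\Delta}\psi\rangle-M\|\sqrt\theta\,e^{s\Delta}\psi\|\big\}.
\end{equation}

We begin with two stability properties. As in \cite[Section~3]{DWZ}, a small error in the final
state is absorbed by waiting a little longer.

\begin{Lemma}\label{lem-stab}
Let $r>0$ and $0\leq\theta\leq1$.
\begin{description}
\item[$(a)$] $|S_{\theta,r}(M,z)-S_{\theta,r}(M',z')|\leq(|M-M'|+\|z-z'\|)/(\lambda_1r)$.
\item[$(b)$] If $0\leq\theta_l\leq1$ and $\theta_l\to\theta$ weakly star in
$L^\infty(\Omega)$, then $S_{\theta_l,r}\to S_{\theta,r}$ uniformly on
$[0,R]\times L^2(\Omega)$ for each $R>0$.
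\end{description}
\end{Lemma}
\begin{proof}
$(a)$ Put $\gamma=|M-M'|+\|z-z'\|$ and $s=S_{\theta,r}(M,z)$. By \eqref{dual},
$D_\theta(M',s,z')\leq r+\gamma\leq re^{\gamma/r}$. By \eqref{decay},
$S_{\theta,r}(M',z')\leq s+\gamma/(\lambda_1r)$. The claim follows by symmetry.

$(b)$ Fix $h>0$. Multiplication by $\theta_l-\theta$ tends to zero in the weak operator
topology, and $e^{h\Delta}$ is compact. Hence the operator norm $\gamma_l$ of
$e^{h\Delta}(\theta_l-\theta)e^{h\Delta}$ tends to zero. For $s\geq h$ and $\|\psi\|\leq1$,
\begin{equation*}
\big|\|\sqrt{\theta_l}\,e^{s\Delta}\psi\|^2-\|\sqrt\theta\,e^{s\Delta}\psi\|^2\big|\leq\gamma_l.
\end{equation*}
By \eqref{dual}, $|D_{\theta_l}(M,s,z)-D_\theta(M,s,z)|\leq R\sqrt{\gamma_l}$ for all $s\geq h$,
$M\leq R$ and $z$. Suppose that $R\sqrt{\gamma_l}\leq r(1-e^{-\lambda_1h})$. Taking
$s=S_{\theta,r}(M,z)+h$ and using \eqref{decay}, we get $D_{\theta_l}(M,s,z)\leq r$. Thus
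$S_{\theta_l,r}\leq S_{\theta,r}+h$. The same argument applies with $\theta$ and $\theta_l$
exchanged.
\end{proof}

\begin{Lemma}\label{lem-freq}
Let $g\in L^2(\Omega)$, $\xi\in\mathbb R$, $\beta>0$ and $g_k(x)=g(x)e^{\mathrm ik\xi x_1}$.
As $k\to+\infty$, we have $\|E_{\beta k^2}g_k\|\to0$ if $\beta<\xi^2$, and
$\|g_k-E_{\beta k^2}g_k\|\to0$ if $\beta>\xi^2$.
\end{Lemma}
\begin{proof}
By density we may assume that $g\in C_0^\infty(\Omega)$. Then $g_k$ lies in the domain of
$\Delta$, and $\|(\Delta+k^2\xi^2)g_k\|=O(k)$. In both cases, the component to be estimated
involves only eigenvalues at distance at least $|\beta-\xi^2|k^2$ from $k^2\xi^2$. Its norm is
therefore $O(1/k)$.
\end{proof}

We next introduce the oscillating densities. Fix $h>0$, $a\in(0,1)$, $\Theta>0$, numbers
$c_1,\dots,c_J>0$ and disjoint balls $O_1,\dots,O_J\subseteq\Omega$. Let
$O_0=\Omega\setminus(O_1\cup\dots\cup O_J)$, and let $\theta_0\in L^\infty(O_0)$ satisfy
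$\theta_0\geq\Theta$. Put $\xi_i=((i+\frac12)h)^{-1/2}$ and, for $k\geq1$,
\begin{equation}\label{density}
\theta_k(x)\triangleq
\begin{cases}
\theta_0(x),&x\in O_0,\\[2pt]
\dfrac1{c_i(1+a\cos(k\xi_ix_1))},&x\in O_i,\;1\leq i\leq J.
\end{cases}
\end{equation}
Finally, write
\begin{equation*}
N_k\triangleq N_{\theta_k,e^{-k^2}},\qquad
q_j(z)\triangleq\Big(\sum_{i=j}^Jc_i\int_{O_i}z^2\,dx\Big)^{1/2}.
\end{equation*}

\begin{Proposition}\label{prop-osc}
Let $1\leq j\leq J$ and $|s-jh|<h/2$. The functions $N_k(s,\cdot)$ are Lipschitz on
$L^2(\Omega)$, uniformly in $k$. For each $z\in L^2(\Omega)$,
\begin{equation}\label{lower}
\liminf_{k\to+\infty}N_k(s,z)\geq q_j(z)
\end{equation}
and
\begin{equation}\label{upper}
\limsup_{k\to+\infty}N_k(s,z)^2\leq q_j(z)^2+\sqrt{1-a^2}\,q_1(z)^2+\|z\|^2/\Theta.
\end{equation}
\end{Proposition}
\begin{proof}
The functions $\theta_k$ lie between two positive constants independent of $k$. A control $u$
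for the state $z$ and the control $u+\theta_k^{-1/2}(z-z')$ for the state $z'$ produce the same
solution. Since $N_k(s,0)=0$, this shows that $N_k(s,\cdot)$ is finite and uniformly Lipschitz.

By the choice of $\xi_i$, there are numbers $0<\beta_-<1/s<\beta_+$ so that
\begin{equation}\label{beta}
\xi_i^2<\beta_-\;\;\mbox{for}\;\;j\leq i\leq J,\qquad
\xi_i^2>\beta_+\;\;\mbox{for}\;\;1\leq i<j.
\end{equation}

Step 1. We prove \eqref{lower}.

Let
\begin{equation*}
F_k\triangleq\sum_{i\geq j}\chi_{O_i}\frac z{\theta_k}
=\sum_{i\geq j}c_i\chi_{O_i}z\,(1+a\cos(k\xi_ix_1)),\qquad
\varphi_k\triangleq E_{\beta_-k^2}F_k.
\end{equation*}
Lemma~\ref{lem-freq}, with $\xi=0$ and $\xi=\pm\xi_i$, and \eqref{beta} give
$\|F_k-\varphi_k\|\to0$. By the Riemann--Lebesgue lemma,
$\langle z,F_k\rangle=\|\sqrt{\theta_k}F_k\|^2\to q_j(z)^2$. Hence
\begin{equation}\label{test}
\langle z,\varphi_k\rangle\to q_j(z)^2\;\;\mbox{and}\;\;\|\sqrt{\theta_k}\varphi_k\|\to q_j(z).
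\end{equation}
Take $u_k$ with $\|u_k\|\leq N_k(s,z)$ and
$\|e^{s\Delta}(z+\sqrt{\theta_k}u_k)\|\leq e^{-k^2}$. Since $\varphi_k$ is in the range of
$E_{\beta_-k^2}$,
\begin{equation*}
|\langle z+\sqrt{\theta_k}u_k,\varphi_k\rangle|\leq e^{(s\beta_--1)k^2}\|\varphi_k\|\to0.
\end{equation*}
Thus $\langle z,\varphi_k\rangle\leq N_k(s,z)\|\sqrt{\theta_k}\varphi_k\|+o(1)$. Together with
\eqref{test}, this gives \eqref{lower} when $q_j(z)>0$. The case $q_j(z)=0$ is trivial.

\medskip
Step 2. We prove \eqref{upper}.

The function $\Pi(t)=\sqrt{1-a^2}/(1+a\cos t)$ is smooth and $2\pi$-periodic, with mean value
one. Let
\begin{equation*}
G_k\triangleq\sum_{1\leq i<j}\chi_{O_i}z\,\big(1-\Pi(k\xi_ix_1)\big).
\end{equation*}
The Fourier series of $1-\Pi$ converges absolutely and has no constant term. Applying
Lemma~\ref{lem-freq} term by term and using \eqref{beta}, we obtain
$\|E_{\beta_+k^2}G_k\|\to0$. Define
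\begin{equation*}
v_k\triangleq\theta_k^{-1/2}\big(G_k-E_{\beta_+k^2}G_k-z\big).
\end{equation*}
Since $s\beta_+>1$ and $\|G_k\|$ is bounded, for large $k$ we have
\begin{equation*}
\|e^{s\Delta}(z+\sqrt{\theta_k}v_k)\|=\|e^{s\Delta}(G_k-E_{\beta_+k^2}G_k)\|
\leq e^{-s\beta_+k^2}\|G_k\|\leq e^{-k^2}.
\end{equation*}
Therefore
\begin{equation*}
N_k(s,z)^2\leq\|v_k\|^2=\int_\Omega\frac{(z-G_k)^2}{\theta_k}\,dx+o(1).
\end{equation*}
The integral over $O_0$ is at most $\|z\|^2/\Theta$. For $i\geq j$, the integral over $O_i$
tends to $c_i\int_{O_i}z^2dx$. For $1\leq i<j$, the integrand on $O_i$ equals
$c_i\sqrt{1-a^2}\,z^2\,\Pi(k\xi_ix_1)$, so the integral tends to
$c_i\sqrt{1-a^2}\int_{O_i}z^2dx$. Adding these contributions, we arrive at \eqref{upper}.
\end{proof}

We now pass from densities to open sets. Fix a nonempty compact set $\Gamma\subseteq\Omega$ of
measure zero. A \emph{pattern} consists of integers $J,n\geq1$, a rational number $h>0$, a
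number $\delta>0$, weights $w_1,\dots,w_J>0$ and points $p_1,\dots,p_J\in\Gamma$, not
necessarily distinct. For a pattern we put
\begin{equation*}
Q_j(z)\triangleq\Big(\sum_{i=j}^Jw_i\,z(p_i)^2\Big)^{1/2},\qquad1\leq j\leq J.
\end{equation*}

\begin{Lemma}\label{lem-stage}
Let a pattern and a number $\eta>0$ be given. Let $\omega_0\subseteq\Omega$ be open, possibly
empty, with $\overline{\omega_0}\cap\Gamma=\emptyset$. Then, by adding finitely many open cubes
to $\omega_0$, one obtains a control region $\omega$ with
$\overline\omega\cap\Gamma=\emptyset$ and $|\omega\setminus\omega_0|<\eta$ that has the
following property. There are $\kappa,r>0$ so that, for $1\leq j\leq J$ and $z\in Z_n$,
\begin{equation}\label{margin}
\begin{aligned}
S_{\omega,r}(Q_j(z)+\delta,\kappa z)&\leq jh-h/8,\\
S_{\omega,r}(Q_j(z)-\delta,\kappa z)&\geq jh+h/8\;\;\mbox{if}\;\;Q_j(z)\geq\delta.
\end{aligned}
\end{equation}
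\end{Lemma}
\begin{proof}
Step 1. We construct a suitable density.

Choose disjoint balls $O_i\subseteq\Omega\setminus\overline{\omega_0}$, with $O_i$ contained in
a small neighborhood of $p_i$, and put $c_i=w_i/|O_i|$. As $Z_n$ is compact in
$C(\overline\Omega)$, we can arrange that $|q_j-Q_j|\leq\delta/3$ on $Z_n$ for every $j$. Next
choose $a$ close to $1$ and $\Theta$ large, so that
\begin{equation*}
\sqrt{1-a^2}\,q_1(z)^2+\|z\|^2/\Theta\leq\delta^2/9\;\;\mbox{for all}\;\;z\in Z_n.
\end{equation*}
Then choose $\kappa>0$ with
\begin{equation*}
\kappa^2\max\Big\{\Theta,\;\max_i\frac1{c_i(1-a)}\Big\}<\min\Big\{1,\frac\eta{|\Omega|}\Big\}.
\end{equation*}
In \eqref{density}, take $\theta_0=\kappa^{-2}$ on $\omega_0$ and $\theta_0=\Theta$ on
$O_0\setminus\omega_0$. By the uniform Lipschitz bound in Proposition~\ref{prop-osc}, the
estimates \eqref{lower} and \eqref{upper} hold uniformly on the compact set $Z_n$. We can
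therefore fix $k$ so that
\begin{equation}\label{Nk}
|N_k(jh\pm h/4,z)-Q_j(z)|<\delta\;\;\mbox{for}\;\;1\leq j\leq J\;\;\mbox{and}\;\;z\in Z_n.
\end{equation}

Set $\theta=\kappa^2\theta_k$ and $r=\kappa e^{-k^2}$. Then $0<\theta\leq1$, $\theta=1$ on
$\omega_0$, and $\int_{\Omega\setminus\omega_0}\theta\,dx<\eta$. By homogeneity,
$N_{\theta,r}(s,\kappa z)=N_k(s,z)$. Hence \eqref{Nk} and \eqref{equiv} show that
$S_{\theta,r}$ satisfies \eqref{margin} with $h/4$ in place of $h/8$.

\medskip
Step 2. We replace $\theta$ by a characteristic function.

Consider the dyadic cubes $K$ of side $2^{-l}$ whose closures lie in $\Omega\setminus\Gamma$.
In each of them take the concentric open cube of volume $\int_K\theta\,dx$, and let $U_l$ be
the union of these smaller cubes. The cubes $K$ exhaust $\Omega$ in measure as $l\to+\infty$,
because $|\Gamma|=0$. Testing against uniformly continuous functions, we see that
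$\chi_{U_l}\to\theta$ weakly star. Since $\theta=1$ on $\omega_0$,
\begin{equation*}
\chi_{\omega_0\cup U_l}=\chi_{\omega_0}+(1-\chi_{\omega_0})\chi_{U_l}\to\theta
\;\;\mbox{weakly star}.
\end{equation*}
Moreover, $|U_l\setminus\omega_0|\to\int_{\Omega\setminus\omega_0}\theta\,dx<\eta$. By Step 1
and Lemma~\ref{lem-stab}$(b)$, the set $\omega=\omega_0\cup U_l$ has all the required
properties when $l$ is large.
\end{proof}

The next result provides one region that serves all patterns.

\begin{Proposition}\label{prop-universal}
For each $\eta>0$ there is a control region $\omega$ with $|\omega|<\eta$ that has the
following property. For every pattern there are $\kappa,r>0$ so that
\begin{equation}\label{realize}
|N_{\omega,r}(jh,\kappa z)-Q_j(z)|\leq\delta\;\;\mbox{for}\;\;1\leq j\leq J\;\;\mbox{and}\;\;z\in Z_n.
\end{equation}
\end{Proposition}
\begin{proof}
The functions $Q_j$ depend continuously on the points and weights, uniformly on $Z_n$. It is
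thus enough to treat the patterns in which $\delta$ and the weights are rational and the points
belong to a fixed countable dense subset of $\Gamma$. Arrange these patterns in a sequence.

Start with $\omega_0=\emptyset$ and $\eta_1=\eta/2$. At stage $m\geq1$, apply
Lemma~\ref{lem-stage} to the $m$th pattern, the set $\omega_{m-1}$ and the number $\eta_m$.
This gives $\omega_m\supseteq\omega_{m-1}$ and numbers $\kappa_m,r_m$. Let $h_m$ be the step of
this pattern, and let $R_m$ be the maximum of $Q_1+\delta$ on its set $Z_n$. By
Lemma~\ref{lem-stab}$(b)$, there is $\eta_{m+1}\in(0,\eta_m/2]$ so that
\begin{equation}\label{persist}
|S_{\omega,r_m}-S_{\omega_m,r_m}|<h_m/8\;\;\mbox{on}\;\;[0,R_m]\times L^2(\Omega)
\end{equation}
for every control region $\omega\supseteq\omega_m$ with
$|\omega\setminus\omega_m|\leq2\eta_{m+1}$.

Let $\omega=\bigcup_m\omega_m$. This set is open, $|\omega|<\eta$, and
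$|\omega\setminus\omega_m|\leq\sum_{l>m}\eta_l\leq2\eta_{m+1}$. Hence \eqref{persist} holds for
every $m$. Fix $m$ and drop this index. By \eqref{margin} and \eqref{persist},
\begin{equation*}
S_{\omega,r}(Q_j(z)+\delta,\kappa z)<jh,\qquad
S_{\omega,r}(Q_j(z)-\delta,\kappa z)>jh\;\;\mbox{if}\;\;Q_j(z)\geq\delta.
\end{equation*}
In view of \eqref{equiv} and $N_{\omega,r}\geq0$, this proves \eqref{realize}.
\end{proof}

We shall use M\"untz's theorem in the following form (see \cite[Chapter~4]{BE-book}). If
$0<\mu_1<\mu_2<\cdots\to+\infty$ and $\sum_k1/\mu_k=+\infty$, then the functions
$e^{-\mu_k\tau}$ span a dense subspace of $C([0,T])$ for each $T>0$.

\begin{Lemma}\label{lem-ball}
Let $d\geq2$ and let $\Omega$ be a ball. There is a circle $\Gamma\subseteq\Omega$ with the
following property. For each $J\geq1$ there are $p_1,\dots,p_J\in\Gamma$ so that the functions
\begin{equation*}
\tau\mapsto\big((e^{\tau\Delta}y)(p_1),\dots,(e^{\tau\Delta}y)(p_J)\big),\qquad y\in V,
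\end{equation*}
are dense in $C([0,T];\mathbb R^J)$ for each $T>0$.
\end{Lemma}
\begin{proof}
After a translation and a dilation, $\Omega$ is the unit ball. For $m\geq1$, put
$\nu_m=m+d/2-1$, and let $\zeta_{m,l}$ be the $l$th positive zero of the Bessel function
$\mathcal J_{\nu_m}$. Then
\begin{equation*}
\phi_{m,l}(x)=(x_1+\mathrm ix_2)^m\,|x|^{-\nu_m}\mathcal J_{\nu_m}(\zeta_{m,l}|x|)
\end{equation*}
is a complex Dirichlet eigenfunction with eigenvalue $\zeta_{m,l}^2$.

If $\nu\geq0$ is an integer or a half-integer and $k$ is a positive integer, then
$\mathcal J_\nu$ and $\mathcal J_{\nu+k}$ have no common positive zero (Bourget's hypothesis,
proved by Siegel; see \cite[\S15.28]{Watson}). So the numbers $\zeta_{m,l}$ are pairwise
distinct. Moreover, $\zeta_{m,l}^2$ is the $l$th Dirichlet eigenvalue of
$-d^2/dt^2+(\nu_m^2-\frac14)t^{-2}$ on $(0,1)$. The min-max principle, with test functions
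supported in $[\frac12,1]$, gives $\zeta_{m,l}^2\leq4\nu_m^2+4\pi^2l^2$. Thus
$\sum_{l\leq m}\zeta_{m,l}^{-2}\geq c/m$ with $c=c(d)>0$, and
\begin{equation}\label{classes}
\sum_{m\equiv b\;(\mathrm{mod}\,J)}\;\sum_{l\geq1}\zeta_{m,l}^{-2}=+\infty
\;\;\mbox{for all}\;\;J\geq1\;\;\mbox{and}\;\;1\leq b\leq J.
\end{equation}

Choose $\varrho\in(0,1)$ with $\mathcal J_{\nu_m}(\zeta_{m,l}\varrho)\neq0$ for all $m$ and $l$;
only countably many values are excluded. Let $\Gamma$ be the circle of radius $\varrho$ about
the origin in the $(x_1,x_2)$-plane, and let $p_j\in\Gamma$ have polar angle $2\pi j/J$. If
$m\equiv b\pmod J$, the vector $((e^{\tau\Delta}\phi_{m,l})(p_j))_{1\leq j\leq J}$ is a nonzero
constant multiple of $e^{-\zeta_{m,l}^2\tau}v_b$, where
$v_b=(e^{2\pi\mathrm ibj/J})_{1\leq j\leq J}$. By \eqref{classes} and M\"untz's theorem, the
closed complex span of these functions contains $g\,v_b$ for every $g\in C([0,T];\mathbb C)$.
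The vectors $v_1,\dots,v_J$ form a basis of $\mathbb C^J$, so this span is all of
$C([0,T];\mathbb C^J)$. Taking real parts ends the proof.
\end{proof}

We can now prove the first main theorem.

\begin{proof}[Proof of Theorem~\ref{thm-ball}]
By \eqref{tS} and Lemma~\ref{lem-stab}$(a)$, every minimal time function satisfies $(b)$. Hence
$(a)$ implies $(b)$, whatever $\omega$ is.

For the converse, take $\Gamma$ from Lemma~\ref{lem-ball} and then $\omega$ from
Proposition~\ref{prop-universal}. Let $f$ satisfy $(b)$. Fix $R>1$ and a rational $h>0$, and put
$K=[1/R,R]\times[0,R]$. It suffices to find $y_0$ and $r$ with
\begin{equation}\label{goal}
|t^*(M,\tau;y_0,r)-f(M,\tau)|\leq3h\;\;\mbox{on}\;\;K.
\end{equation}

Step 1. We invert $f$ in the variable $M$.

Let $\widehat M$ be the point of $[1/R,R]$ nearest to $M$, and set
\begin{equation*}
g(M,\tau)\triangleq f(\widehat M,\tau)-\tau+\frac h{2\ln R}\ln\frac RM,\qquad M>0,\;\;0\leq\tau\leq R.
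\end{equation*}
On $K$ we have $0\leq f-\tau\leq g\leq f-\tau+h$. The function $g$ is continuous, and each
$g(\cdot,\tau)$ is a strictly decreasing bijection of $(0,+\infty)$ onto $\mathbb R$. Fix an
integer $J\geq2+h^{-1}\max_Kg$. The equations $g(b_j(\tau),\tau)=jh$ define continuous functions
$b_0>b_1>\dots>b_{J+1}>0$ on $[0,R]$. Choose $\delta>0$ so that $b_j-b_{j+1}>2\delta$ on $[0,R]$
for $0\leq j\leq J$.

\medskip
Step 2. We choose $y_0$ and $r$.

Take $p_1,\dots,p_J$ from Lemma~\ref{lem-ball}, and let $w_1=\dots=w_J=1$. By that lemma, we
can choose $y\in V$ so that $(e^{\tau\Delta}y)(p_i)$ is uniformly close to
$(b_i^2-b_{i+1}^2)^{1/2}$ for $i<J$, and to $b_J$ for $i=J$. If the approximation is good
enough, then $|Q_j(e^{\tau\Delta}y)-b_j(\tau)|\leq\delta$ on $[0,R]$ for $1\leq j\leq J$.

Let $n$ be such that $y\in Z_n$. We have now specified a pattern. Take $\kappa$ and $r$ from
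\eqref{realize}, and put $y_0=\kappa y$. By the choice of $\delta$,
\begin{equation}\label{sandwich}
b_{j+1}(\tau)<N_{\omega,r}(jh,e^{\tau\Delta}y_0)<b_{j-1}(\tau)
\;\;\mbox{for}\;\;1\leq j\leq J,\;\;0\leq\tau\leq R.
\end{equation}

Step 3. We verify \eqref{goal}.

Let $(M,\tau)\in K$ and $S=S_{\omega,r}(M,e^{\tau\Delta}y_0)$. Let $l$ be the integer with
$lh\leq g(M,\tau)<(l+1)h$. Then $0\leq l\leq J-2$ and $b_{l+1}(\tau)<M\leq b_l(\tau)$. From
\eqref{sandwich} with $j=l+2$ and \eqref{equiv}, we get $S\leq(l+2)h$. If $l\geq2$, the choice
$j=l-1$ gives $S\geq(l-1)h$; this inequality is trivial if $l\leq1$. Hence
$|S-g(M,\tau)|\leq2h$, and \eqref{goal} follows from \eqref{tS}.
\end{proof}

\section{Proof of Theorem~\ref{thm-muntz}}\label{s3}

For each $k$, fix a real eigenfunction $e_k$ with eigenvalue $\lambda_k$. It is real analytic in
$\Omega$, so its zero set has measure zero. We can therefore fix a point $p\in\Omega$ with
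\begin{equation}\label{point}
e_k(p)\neq0\;\;\mbox{for all}\;\;k\geq1.
\end{equation}
We write $\ln^+t=\ln\max\{t,1\}$. The following lemma does not require \eqref{muntz}.

\begin{Lemma}\label{lem-point}
Let $\omega$ be given by Proposition~\ref{prop-universal} with $\Gamma=\{p\}$. For all $M>0$,
$n\geq1$ and $\varepsilon>0$ there are $\kappa,r>0$ so that
\begin{equation*}
\Big|t^*(M,\tau;\kappa y,r)-\tau-\frac1{\lambda_1}\ln^+\frac{|(e^{\tau\Delta}y)(p)|}M\Big|
\leq\varepsilon\;\;\mbox{for all}\;\;y\in Z_n\;\;\mbox{and}\;\;\tau\geq0.
\end{equation*}
\end{Lemma}
\begin{proof}
Put $\sigma(z)=\lambda_1^{-1}\ln^+(|z(p)|/M)$. Choose a rational $h\in(0,\varepsilon/2]$, an
integer $J\geq2+h^{-1}\max_{Z_n}\sigma$, and $\delta\in(0,M(1-e^{-\lambda_1h}))$. Let
$p_1=\dots=p_J=p$, and define positive weights by $\sum_{i=j}^Jw_i=e^{-2\lambda_1jh}$ for
$1\leq j\leq J$. For this pattern, $Q_j(z)=e^{-\lambda_1jh}|z(p)|$. Take $\kappa$ and $r$ from
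\eqref{realize}.

Let $z\in Z_n$, and let $l$ be the integer with $lh\leq\sigma(z)<(l+1)h$. Then
\begin{equation*}
N_{\omega,r}((l+2)h,\kappa z)\leq Me^{-\lambda_1h}+\delta<M.
\end{equation*}
If $l\geq2$, we also have
\begin{equation*}
N_{\omega,r}((l-1)h,\kappa z)\geq Me^{\lambda_1h}-\delta>M.
\end{equation*}
By \eqref{equiv}, $(l-1)h\leq S_{\omega,r}(M,\kappa z)\leq(l+2)h$ in all cases. Thus
$|S_{\omega,r}(M,\kappa z)-\sigma(z)|\leq\varepsilon$. It remains to take $z=e^{\tau\Delta}y$
and use \eqref{tS}.
\end{proof}

For the opposite direction we quote the Remez-type inequality of Borwein and Erd\'elyi
\cite{BE}. Let $0=\mu_0<\mu_1<\cdots$ satisfy $\sum_{k\geq1}1/\mu_k<+\infty$, and let
$\varrho\in(0,1)$. Then there is $c\geq1$ so that
\begin{equation}\label{remez}
\max_{[0,\varrho]}|F|\leq c\max_{[\varrho,1]}|F|
\;\;\mbox{for every finite sum}\;\;F(x)=\sum_ka_kx^{\mu_k}.
\end{equation}

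\begin{proof}[Proof of Theorem~\ref{thm-muntz}]
Step 1. We prove $(a)$.

Let $\omega$ be as in Lemma~\ref{lem-point}; its measure can be made as small as we wish. Let
$M,T,\varepsilon>0$, and let $f$ be continuous with $f(\tau)\geq\tau$. By \eqref{muntz},
\eqref{point} and M\"untz's theorem, the functions $\tau\mapsto(e^{\tau\Delta}y)(p)$ with
$y\in V$ are dense in $C([0,T])$. Approximating $Me^{\lambda_1(f(\tau)-\tau)}$, we find $y\in V$
with
\begin{equation*}
\Big|\tau+\frac1{\lambda_1}\ln^+\frac{|(e^{\tau\Delta}y)(p)|}M-f(\tau)\Big|\leq\varepsilon
\;\;\mbox{on}\;\;[0,T].
\end{equation*}
Lemma~\ref{lem-point} then gives $\kappa$ and $r$ with
$|t^*(M,\cdot;\kappa y,r)-f|\leq2\varepsilon$ on $[0,T]$. Hence $\omega$ is universal.

\medskip
Step 2. We prove $(b)$.

If \eqref{muntz} fails, \eqref{remez} applies with $\mu_k=\lambda_{k+1}-\lambda_1$ and
$\varrho=e^{-h}$. Let $P(t)=\sum_ka_ke^{-\lambda_kt}$ be a finite sum. Writing
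$e^{\lambda_1t}P(t)=F(e^{-t})$, we find that
$|P(t)|\leq ce^{-\lambda_1(t-h)}\max_{[0,h]}|P|$ for $t\geq h$. With
$H=h+\lambda_1^{-1}\ln c$, this gives
\begin{equation}\label{scalar}
|P(t)|\leq\max_{[0,h]}|P|\;\;\mbox{for all}\;\;t\geq H.
\end{equation}
By uniform convergence, \eqref{scalar} extends to infinite sums with $\sum_k|a_k|<+\infty$.

Let $s$ be the right-hand side of \eqref{maxprinciple}. For $\|\psi\|\leq1$, put
$P(t)=\langle e^{(\tau_0+t)\Delta}y_0,e^{s\Delta}\psi\rangle$. Its coefficients are absolutely
summable, by the Cauchy--Schwarz inequality. By \eqref{tS}, \eqref{equiv} and \eqref{dual},
applied to $\pm\psi$,
\begin{equation*}
|P(t)|\leq r+M\|\chi_\omega e^{s\Delta}\psi\|\;\;\mbox{for}\;\;0\leq t\leq h.
\end{equation*}
By \eqref{scalar}, the same bound holds for $t\geq H$. As $\psi$ is arbitrary, \eqref{dual}
yields $D_\omega(M,s,e^{\tau\Delta}y_0)\leq r$ for $\tau\geq\tau_0+H$. This is
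\eqref{maxprinciple}.

Finally, \eqref{maxprinciple} is preserved under locally uniform limits, and the function
$f(\tau)=2\tau$ violates it. So no control region is universal when \eqref{muntz} fails.
\end{proof}

\section{Proof of Theorem~\ref{thm-dense}}\label{s4}

Since $\omega$ is not dense, there is a ball $O\subseteq\Omega$ with
$\rho\triangleq\mathrm{dist}(O,\omega)>0$. We need two known estimates. The first is the
Davies--Gaffney inequality (see \cite{Davies}):
\begin{equation}\label{gaffney}
\|\chi_Oe^{t\Delta}(\chi_\omega u)\|\leq e^{-\rho^2/(4t)}\|u\|
\;\;\mbox{for}\;\;t>0,\;\;u\in L^2(\Omega).
\end{equation}
The second is the Lebeau--Robbiano spectral inequality (see \cite[Theorem~3]{AEWZ}): there is
$C\geq1$ so that, for all $\lambda>0$ and $g\in L^2(\Omega)$,
\begin{equation}\label{spectral}
\|E_\lambda g\|\leq Ce^{C\sqrt\lambda}\min\big\{\|\chi_OE_\lambda g\|,\|\chi_\omega E_\lambda g\|\big\}.
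\end{equation}
By duality, \eqref{spectral} implies that for each $g$ there is $u$ with
\begin{equation}\label{lowmodes}
E_\lambda(\chi_\omega u)=E_\lambda g\;\;\mbox{and}\;\;\|u\|\leq Ce^{C\sqrt\lambda}\|g\|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-dense}]
Put $s_0=\min\{1,\rho^2/(16C^2)\}$ and $\mu(L)=\frac\rho2\sqrt{L/s_0}$. Then
$C\sqrt{2L}\leq\mu(L)/\sqrt2$. Hence there is $L_0\geq\rho^2/(4s_0)$ so that, for $L\geq L_0$,
\begin{equation}\label{L0}
5C^2\exp\big(C\sqrt{2L}+C\sqrt{\mu(L)}-\mu(L)\big)\leq1
\;\;\mbox{and}\;\;e^{-\lambda_1}+2e^{-L}\leq1.
\end{equation}
Set $H=2+\lambda_1^{-1}\ln(1+e^{L_0})$.

Let $y_0$, $r$ and $M$ satisfy the hypotheses, let $\tau\geq H$, and put $L=\ln(M/r)$. There are
controls $u_0$ and $u_1$ of norm at most $M$ so that the states
\begin{equation*}
z_0=y_0+\chi_\omega u_0,\qquad z_1=e^\Delta y_0+\chi_\omega u_1
\end{equation*}
satisfy $\|e^{s_0\Delta}z_0\|\leq r$ and $\|e^{s_0\Delta}z_1\|\leq r$. If $L<L_0$, then
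\begin{equation*}
\|e^{\tau\Delta}y_0\|\leq e^{-\lambda_1(\tau-1)}(r+M)\leq r,
\end{equation*}
so $t^*(M,\tau)=\tau$. From now on we assume that $L\geq L_0$, and we write $\mu=\mu(L)$ and
$v=\chi_\omega u_0$.

\medskip
Step 1. We show that
\begin{equation}\label{small}
\|e^{\tau\Delta}v\|\leq5CMe^{C\sqrt\mu-\mu}.
\end{equation}

The function $g=e^\Delta z_0-z_1=e^\Delta v-\chi_\omega u_1$ satisfies $\|g\|\leq2M$ and
$\|e^{s_0\Delta}g\|\leq2r$. Let $t=\frac\rho2\sqrt{s_0/L}$. Then $t\leq s_0$ and
$Lt/s_0=\rho^2/(4t)=\mu$. By logarithmic convexity,
\begin{equation*}
\|e^{t\Delta}g\|\leq\|g\|^{1-t/s_0}\|e^{s_0\Delta}g\|^{t/s_0}\leq2Me^{-\mu}.
\end{equation*}
Combining this with \eqref{gaffney}, we get $\|\chi_Oe^{(1+t)\Delta}v\|\leq3Me^{-\mu}$. We also
have $\|(I-E_\mu)e^{(1+t)\Delta}v\|\leq Me^{-\mu}$. Therefore \eqref{spectral} gives
\begin{equation*}
\|e^{(1+t)\Delta}v\|\leq4CMe^{C\sqrt\mu-\mu}+Me^{-\mu}.
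\end{equation*}
Since $\tau\geq2\geq1+t$, \eqref{small} follows.

\medskip
Step 2. We construct a control acting at time $\tau$.

By \eqref{lowmodes} with $\lambda=2L$, \eqref{small} and \eqref{L0}, there is $u$ with
$\|u\|\leq M$ and $E_{2L}(\chi_\omega u-e^{\tau\Delta}v)=0$. Since
\begin{equation*}
e^{\tau\Delta}y_0+\chi_\omega u=e^{\tau\Delta}z_0+(\chi_\omega u-e^{\tau\Delta}v),
\end{equation*}
we obtain
\begin{equation*}
\|y^\tau(\tau+1;y_0,u)\|\leq e^{-\lambda_1}r+2Me^{-2L}=r(e^{-\lambda_1}+2e^{-L})\leq r.
\end{equation*}
Thus $t^*(M,\tau)\leq\tau+1$.

It follows that $f(\tau)=\tau+\max\{\tau-1,0\}$ is not a locally uniform limit of functions
$t^*(M,\cdot;y_0,r)$. So $\omega$ is not universal.
\end{proof}

\section{Proof of Theorem~\ref{thm-instants}}\label{s5}

We use two classical facts. First, a nontrivial real linear combination of $k$ exponentials with
distinct real exponents has at most $k-1$ real zeros, counted with multiplicity; this follows
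from Rolle's theorem by induction. The second is the Poincar\'e--Miranda theorem (see
\cite{Kulpa}): a continuous map $\Phi:[-1,1]^m\to\mathbb R^m$ has a zero if, for each $i$,
$\Phi_i\leq0$ on the face $\alpha_i=-1$ and $\Phi_i\geq0$ on the face $\alpha_i=1$.

\begin{proof}[Proof of Theorem~\ref{thm-instants}]
Let $p$ and $\omega$ be as in Lemma~\ref{lem-point}, with $|\omega|<\eta$. Put
$I=I_1\cup\dots\cup I_m$, and let $\tau_i$ be the midpoint of $I_i$.

\medskip
Step 1. We construct a family of functions with $m$ wells of adjustable depth.

Let $X$ be the span of the functions $e^{(\lambda_1-\lambda_k)\tau}$, $1\leq k\leq2m+1$. It
contains the constants. As $\dim X=2m+1$, there is a nonzero $P\in X$ with
$P(\tau_i)=P'(\tau_i)=0$ for all $i$. By the bound on the number of zeros, these zeros are
exactly double and there are no others. Changing the sign of $P$ if necessary, we have $P>0$
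away from $\tau_1,\dots,\tau_m$. The same bound, applied to the first $m$ exponentials, gives
$P_1,\dots,P_m\in X$ with $P_i(\tau_i)=1$ and $P_i(\tau_l)=0$ for $l\neq i$. For $A>0$ and
$\alpha\in[-1,1]^m$, set
\begin{equation*}
G_\alpha\triangleq1+AP+\frac12\sum_{l=1}^m\alpha_lP_l\in X.
\end{equation*}
Choose open neighborhoods $U_i\subseteq I_i$ of $\tau_i$ on which
$|\sum_l\alpha_lP_l-\alpha_i|\leq1/2$ for all $\alpha$. Then fix $A$ so large that
$G_\alpha\geq2$ on $[0,T]\setminus(U_1\cup\dots\cup U_m)$ for all $\alpha$. We obtain
\begin{equation}\label{wells}
G_\alpha(\tau_i)=1+\frac{\alpha_i}2,\qquad
G_\alpha\geq\frac34+\frac{\alpha_i}2\;\;\mbox{on}\;\;I_i,\qquad
G_\alpha\geq2\;\;\mbox{on}\;\;[0,T]\setminus I.
\end{equation}
In particular, $G_\alpha>0$ on $[0,T]$.

\medskip
Step 2. We transfer the wells to the minimal time function.

By \eqref{point}, there is $y_\alpha\in\mathrm{span}\{e_1,\dots,e_{2m+1}\}$, depending affinely
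on $\alpha$, so that
\begin{equation*}
(e^{\tau\Delta}y_\alpha)(p)=Me^{\lambda_1(T-\tau)}G_\alpha(\tau)\;\;\mbox{for all}\;\;\tau\geq0.
\end{equation*}
All the states $y_\alpha$ lie in one set $Z_n$. Choose
$0<\varepsilon<\min\{T-\max I,\;\lambda_1^{-1}\ln(5/4)\}$. Lemma~\ref{lem-point} gives $\kappa$
and $r$, independent of $\alpha$, so that
$t_\alpha(\tau)\triangleq t^*(M,\tau;\kappa y_\alpha,r)$ satisfies
\begin{equation}\label{model}
\big|t_\alpha(\tau)-\max\{\tau,\;T+\lambda_1^{-1}\ln G_\alpha(\tau)\}\big|\leq\varepsilon
\;\;\mbox{on}\;\;[0,T].
\end{equation}

Step 3. We make the depths of the wells exactly equal.

By \eqref{tS} and Lemma~\ref{lem-stab}$(a)$, the functions
$\Phi_i(\alpha)\triangleq\min_{I_i}t_\alpha-T$ are continuous. If $\alpha_i=1$, then
$G_\alpha\geq5/4$ on $I_i$, so \eqref{model} gives $\Phi_i(\alpha)>0$. If $\alpha_i=-1$, then
$G_\alpha(\tau_i)=3/4$, and \eqref{model} gives
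\begin{equation*}
t_\alpha(\tau_i)\leq\max\{\tau_i,\;T-\lambda_1^{-1}\ln(4/3)\}+\varepsilon<T,
\end{equation*}
so $\Phi_i(\alpha)<0$. By the Poincar\'e--Miranda theorem, there is $\alpha$ with
$\min_{I_i}t_\alpha=T$ for every $i$.

On $[0,T]\setminus I$ we have $t_\alpha>T$, by \eqref{wells} and \eqref{model}. For $\tau>T$ we
have $t_\alpha(\tau)\geq\tau>T$. Hence $y_0=\kappa y_\alpha$ and $r$ have the required
properties.
\end{proof}

\end{document}
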